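# Gradient Descent on Infinite Data: A Nash–Moser Theorem for Deep Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for overparameterized networks usually rest on a positive lower bound for the spectrum of the neural tangent kernel. On infinite data there is no such bound, because the kernel is compact. We prove a theorem of Nash–Moser type that does without it. If the inverse kernel loses derivatives in a controlled way, then plain gradient descent with a constant learning rate fits every small smooth target, and the error decays faster than any power of the number of steps.

We apply this to deep tanh residual networks in the maximal update parameterization, with inputs on a sphere, Student-distributed input weights and all layers trained. For each smooth target there is a positive feature learning strength, independent of width, depth and accuracy, below which (i) the population loss of the infinitely wide network tends to zero superpolynomially, (ii) the parameters converge and every layer moves, and (iii) networks of width $m$ with zero-initialized residual branches, trained on $d$ samples, reach population loss $\min(m,d)^{-1+o(1)}$. For sufficiently heavy tails, we also prove a polynomial rate for gradient flow at every feature learning strength.

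## 1 Introduction

Why gradient descent (GD) minimizes the nonconvex loss of a deep network is a basic question of learning theory. The standard answer combines the inequality of Polyak (1963) with a lower bound on the neural tangent kernel (NTK) of Jacot et al. (2018). Terjék and González-Sánchez (2022) formulate this argument in Hilbert spaces, so that a dataset may be any probability measure $\mu$. They point out that infinite data is needed in applications, and that coercivity of the NTK is then stronger than positive definiteness.

Coercivity is in fact impossible in that case. The NTK of a model $N$ has trace $\int\|\nabla_\theta N(x,\theta)\|^2d\mu(x)$, so its eigenvalues tend to zero whenever this integral is finite and $L^2(\mu)$ is infinite dimensional. Any fixed change of the kernel during training then exceeds all but finitely many eigenvalues. The usual remedy is to send the amount of feature learning to zero together with the target error. For deep networks whose features move by a fixed amount, the results on the population loss that we know of assume that training converges.

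In this work we prove convergence. The coercive theory is an algorithmic form of the inverse function theorem. On infinite data the linearized problem can only be inverted at the cost of derivatives, as in the work of Nash (1956) and Moser (1966). Their method inserts smoothing operators into Newton's iteration. We show that unmodified GD succeeds as well, because the number of steps itself acts as a frequency cutoff. We then verify the hypotheses for residual networks of any depth, with no unproved assumption on the NTK.

Section 2 fixes notation, and Section 3 states the abstract theorem. Section 4 introduces the network and gives the convergence and generalization results. Section 5 reviews related work, and Section 6 discusses limitations. Complete proofs are in the appendices.

### 1.1 Contributions

- A Nash–Moser theorem for GD with a constant learning rate (Theorem 3.3), which also covers nonlinear differential equations (Corollary 3.4).
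- Convergence of infinitely wide deep residual networks to zero population loss, at a fixed feature learning strength and uniformly in depth (Theorem 4.2).
- A generalization bound for finite networks, with a learning rate independent of width, depth and sample size (Theorem 4.3).
- Global convergence of gradient flow at every feature learning strength, for heavy-tailed input weights (Theorem 4.4).

## 2 Preliminaries

Throughout, $G$ and $H$ are real Hilbert spaces, $\mathcal L(G,H)$ is the space of bounded operators, and $\langle w\rangle=(1+|w|^2)^{1/2}$. We write $\lesssim$ for an inequality up to a constant.

A *function scale* is a decreasing family of continuously embedded Banach spaces $(H_a,\|\cdot\|_a)$, indexed by real $a\ge0$, with $H_0=H$ and
$$\|u\|_{(1-\vartheta)a+\vartheta a'}\lesssim\|u\|_a^{1-\vartheta}\|u\|_{a'}^{\vartheta},\qquad 0\le\vartheta\le1 .$$
A *parameter scale* is a decreasing family of continuously embedded Banach spaces $(G_a,|\cdot|_a)$ inside $G$, indexed by integers $a\ge 0$. The intersections are denoted $H_\infty$ and $G_\infty$.

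On a closed Riemannian manifold, $\Lambda=(1-\Delta)^{1/2}$, and $H^a$ is the Sobolev space with norm $\|u\|_a=\|\Lambda^au\|_{L^2}$, for $a\in\mathbb R$.

## 3 Tame Composite Optimization

Fix an integer $b\ge1$ and $\rho>0$, and let $U=\{\theta\in G_\infty:|\theta|_b<\rho\}$. Let $F:U\to H_\infty$ be a map whose derivative at each $\theta$ extends to an operator $\partial F(\theta)\in\mathcal L(G,H)$. Its NTK is $K(\theta)=\partial F(\theta)\partial F(\theta)^*$. The inequalities in the next two definitions are required for all $\theta,\theta+\eta\in U$, all $u\in H_\infty$ and all integers $a\ge b$, with constants depending on $a$.

**Definition 3.1 (Tameness).** The map $F$ is $\kappa$-tame if
$$\|F(\theta)\|_{a+\kappa}\lesssim|\theta|_a,\tag{1}$$
$$|\partial F(\theta)^*u|_a\lesssim\|u\|_a+|\theta|_a\|u\|_b,\tag{2}$$
$$\|F(\theta+\eta)-F(\theta)-\partial F(\theta)\eta\|_a\lesssim|\eta|_{a+b}|\eta|_b+|\theta|_{a+b}|\eta|_b^2,\tag{3}$$
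$$\|(K(\theta+\eta)-K(\theta))u\|_a\lesssim|\eta|_{a+b}\|u\|_b+|\eta|_b\|u\|_{a+b}+|\theta|_{a+b}|\eta|_b\|u\|_b.\tag{4}$$

**Definition 3.2 (Tame Conditioning (TC)).** The map $F$ is $\kappa'$-TC if each $K(\theta)$ is a bijection of $H_\infty$ and
$$\|K(\theta)^{-1}u\|_a\lesssim\|u\|_{a+\kappa'}+|\theta|_{a+b}\|u\|_b.\tag{5}$$

Thus a backward pass followed by a forward pass gains $\kappa$ derivatives, while inverting the NTK loses $\kappa'$. The loss may exceed the gain.

**Theorem 3.3.** *Let $F$ be $\kappa$-tame and $\kappa'$-TC, where $0<\kappa\le\kappa'\le b$ and $\kappa'<2\kappa$. Let $\alpha>0$ satisfy $\alpha\|K(\theta)\|\le1$ on $U$, and let $n$ be an integer so large that*
$$(2n-2)\kappa\ge3b+(n+2)\kappa'.\tag{6}$$
*There are $\epsilon,C>0$ such that the following holds for every $y\in H_\infty$ with $\|y\|_{(n+4)b}\le\epsilon$. The GD iterates for $\frac12\|F(\theta)-y\|^2$,*
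$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\alpha\,\partial F(\theta_t)^*(F(\theta_t)-y),$$
*remain in $U$ and satisfy*
$$\|F(\theta_t)-y\|\le C\|y\|_{(n+4)b}(1+t)^{-n},\qquad|\theta_t|_b\le C\|y\|_{(n+4)b}.$$
*They converge to some $\theta_*\in U$ with $F(\theta_*)=y$. Moreover, for all $a$ and $n'$,*
$$\|F(\theta_t)-y\|_a+|\theta_t-\theta_*|_a=O(t^{-n'}).$$
*All constants depend on $F$ only through the constants in the hypotheses.*

The proof, in Appendix A, follows the residual $r_t=F(\theta_t)-y$ and the quantity $\|K(\theta_t)^{-n}r_t\|$. While this quantity is bounded, $\|r_t\|$ decays like $t^{-n}$. The linear part of a GD step does not increase it. The nonlinear part is quadratic in $r_t$, but loses about $n\kappa'$ derivatives.

By (1) and (2), a derivative costs only a factor $t^{1/\kappa}$ after $t$ steps. The nonlinear errors are therefore about $t^{-2n+n\kappa'/\kappa}$, which is summable for large $n$ because $\kappa'<2\kappa$.

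For invertible linearizations, any fixed loss of derivatives is tolerated once the parameter norm is smooth enough.

**Corollary 3.4.** *Let $F$ be a smooth nonlinear differential operator of order $o$ on a closed manifold $M$, with $F(0)=0$. Let $D_\theta$ be its linearization and $D_\theta^\top$ the formal adjoint. Let $\ell\ge2o+\dim M$ be an integer. Suppose that, for smooth $\theta$ with $\|\theta\|_\ell$ small, both operators are bijections of $C^\infty(M)$ and*
$$\|D_\theta^{-1}u\|_a+\|(D_\theta^\top)^{-1}u\|_a\lesssim\|u\|_{a+\ell}+\|\theta\|_{a+\ell}\|u\|_\ell,\qquad a=0,1,\dots$$
*Then Theorem 3.3 applies with $H=L^2(M)$ and $G=H^s(M)$, for every integer $s>3\ell$.*

GD in $H^s$ is the training dynamics of a linearized network with a Sobolev kernel. The corollary therefore covers losses that involve input derivatives of such a network.

## 4 Learning from Infinite Data

### 4.1 Residual Network

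Let $X$ be the unit sphere in $\mathbb R^k$, $k\ge2$, with uniform measure $dx$. Put $\tilde x=(x,1)$ and $\phi=\tanh$. Fix $\nu>0$ and $\sigma\in[0,1]$, and draw the following independently:

- input weights $w_1,\dots,w_m\in\mathbb R^{k+1}$ from the Student law, whose density is proportional to $(1+|w|^2/\nu)^{-(\nu+k+1)/2}$;
- output weights $c_0\in\{\pm1\}^m$ uniformly;
- matrices $W_1,\dots,W_J\in\mathbb R^{m\times m}$ with $\mathcal N(0,\sigma^2/m)$ entries.

The parameter $\theta=(A,B_1,\dots,B_J,c)$ collects the displacements of all weights. The network of width $m$ and depth $J$ is
$$z_{0,i}=(w_i+A_i)\cdot\tilde x,\qquad z_j=z_{j-1}+\frac1J\Big(W_j+\frac{B_j}m\Big)\phi(z_{j-1}),\qquad F_m(\theta)(x)=\frac{(c_0+c)\cdot\phi(z_J)}m .$$
Gradients are taken with respect to the norm
$$\|\theta\|^2=\frac{\|A\|_F^2}m+\frac1J\sum_j\frac{\|B_j\|_F^2}{m^2}+\frac{|c|^2}m .$$
This gives the layerwise learning rates of the maximal update parameterization (Yang and Hu, 2021), with residual multiplier $1/J$ (Dey et al., 2025).

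The predictor is $N_m=F_m/\gamma$, where $\gamma>0$ is the *feature learning strength* (Chizat et al., 2019). Given a target $f^*$, we train on $\frac12\|F_m(\theta)-\gamma f^*\|^2_{L^2(\mu)}$ from $\theta=0$. The NTK parameterization has $\gamma=m^{-1/2}$, whereas here $\gamma$ stays fixed.

In the *infinitely wide network*, a neuron is a label $\omega=(w,c_0)\in\Omega=\mathbb R^{k+1}\times\{\pm1\}$ with the law above. The parameters are functions $A(\omega)$, $B_j(\omega,\omega')$ and $c(\omega)$. They form the Hilbert space $G$ with $\|\theta\|^2=\mathbb E|A|^2+\frac1J\sum_j\mathbb EB_j^2+\mathbb Ec^2$. The network is
$$z_0=(w+A)\cdot\tilde x,\qquad z_j(x,\omega)=z_{j-1}(x,\omega)+\frac1J\mathbb E_{\omega'}\big[B_j(\omega,\omega')\phi(z_{j-1}(x,\omega'))\big],$$
with output $F(\theta)(x)=\mathbb E[(c_0+c)\phi(z_J)]$ and predictor $N=F/\gamma$. Appendix C shows that this is the limit of the finite network as $m\to\infty$ and $\sigma^2/J\to0$.

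Backpropagation starts from $p_J=(c_0+c)\phi'(z_J)$ and reads
$$p_{j-1}(x,\omega')=p_j(x,\omega')+\frac1J\phi'(z_{j-1}(x,\omega'))\,\mathbb E_\omega\big[B_j(\omega,\omega')p_j(x,\omega)\big].$$
The gradient of $F(\theta)(x)$ is
$$g(x)=\big(p_0\tilde x,\ (p_j\otimes\phi(z_{j-1}))_{j=1}^J,\ \phi(z_J)\big).\tag{7}$$

From now on we set
$$s=\frac{k+\nu}2,\qquad\kappa=s+\frac\nu4,\qquad\kappa'=2s,\qquad b=\lceil2s\rceil .$$
In particular $\kappa\le\kappa'<2\kappa$.

**Proposition 4.1.** *Let $\mu$ have a smooth positive density on $X$, and equip $H=L^2(\mu)$ with the Sobolev scale. There are a parameter scale, with $|\cdot|_0$ the supremum norm, and a radius $\rho>0$ for which $F$ is $\kappa$-tame and $\kappa'$-TC, with $\|K(\theta)\|\le100$ on $U$. No constant depends on $J$.*

*Proof sketch.* The Student tails make $K(0)$ an isomorphism from $H^{-s}$ to $H^s$. This persists when the parameters move by a small amount in supremum norm. Since the network commutes with rotations, differentiating along rotations turns these bounds into tame bounds of every order. The details are in Appendix B. ∎

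### 4.2 Convergence on Infinite Data

**Theorem 4.2 (Convergence with feature learning).** *Let $\mu$ be as in Proposition 4.1, let $\alpha\in(0,1/100]$, and let $n$ satisfy (6). There are $\epsilon,C>0$, independent of $J$, with the following property. For every $f^*\in C^\infty(X)$ and every $\gamma>0$ with $\gamma\|f^*\|_{(n+4)b}\le\epsilon$, GD on the infinitely wide network satisfies:*

1. *$\|N(\theta_t)-f^*\|_{L^2(\mu)}\le C\|f^*\|_{(n+4)b}(1+t)^{-n}$ for all $t$.*
2. *The parameters converge uniformly to some $\theta_*$ with $N(\theta_*)=f^*$. The error $N(\theta_t)-f^*$ and all its derivatives decay faster than every power of $t$, uniformly in $J$.*
3. *For fixed $f^*\ne0$, we have $\theta_*=\gamma\theta^{\rm lin}+O(\gamma^2)$ in $G$, where $\theta^{\rm lin}$ is the least-norm solution of $\partial F(0)\theta=f^*$. Every block of $\theta^{\rm lin}$ is nonzero. For small $\gamma$, every hidden state $z_j$ moves by an amount of order $\gamma$ in $L^2(X\times\Omega)$.*

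By continuity of the iterates, the first claim extends to $f^*\in H^{(n+4)b}$. For uniform $\mu$ and integer $\nu$, the linearized network has worst-case rate $t^{-n-4}$ on this class. The two exponents therefore differ by a constant that does not grow with the smoothness.

The third claim is a form of implicit regularization. It also shows that the error tends to zero while the displacement of the features does not.

### 4.3 Generalization Bounds

**Theorem 4.3 (Finite width and finite data).** *In the setting of Theorem 4.2, train $F_m$ by GD with the same $\alpha$ and $\gamma$, on $d$ independent samples from $\mu$ labeled by $f^*$. Denote the iterates by $\hat\theta_t$. Let*
$$\varepsilon^2=\frac1m+\frac1d+\frac{\sigma^2}J,\qquad\iota\in(0,1/5),\qquad T=\lceil\varepsilon^{-\iota}\rceil .$$
*There is a constant $C$, independent of $m,d,J,\sigma$, such that with probability at least $1-C\varepsilon^\iota$,*
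$$\|N_m(\hat\theta_T)-f^*\|_{L^2(\mu)}\le C\varepsilon^{1-3\iota}.$$

A direct comparison with the limit would amplify errors exponentially in $T$. The proof, in Appendix C, avoids this because the residuals of the limit are summable.

### 4.4 Arbitrary Feature Learning Strength

For heavy enough tails, convergence holds without any smallness condition.

**Theorem 4.4 (Global convergence).** *Let $\nu<1$ and $\beta=4(1-\nu)/(4+\nu)$. Let $\gamma>0$ and $f^*\in C^\infty(X)$ be arbitrary, and let $\mu$ be any probability measure on $X$. Gradient flow on $\frac12\|F_m-\gamma f^*\|^2_{L^2(\mu)}$ satisfies*
$$\mathbb E\|N_m(\theta_T)-f^*\|^2_{L^2(\mu)}\le C\min(T,m)^{-\beta}\qquad\text{for all }T\ge1,$$
*where $C$ depends only on $k,\nu,\gamma$ and $f^*$.*

The proof, in Appendix D, uses a different and simpler mechanism. By time $T$ the parameters have traveled a distance $O(\sqrt T)$, which is too short to alter most of the neurons with very large input weights.

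## 5 Related Work

Theorem 3.3 extends the coercive theory of Polyak (1963), Liu et al. (2022) and Terjék and González-Sánchez (2022) to compact kernels, for the square loss. Welper (2023) treats deep networks on infinite data in the NTK parameterization. He interpolates between an assumed coercivity in a negative Sobolev norm and a bound in a positive one, and we use a related interpolation. His error bound has a floor that vanishes only as the width grows and feature learning disappears. The minimax rates of Zhou et al. (2026) also belong to the kernel regime.

With feature learning, Chizat and Bach (2018), Fang et al. (2021), Ding et al. (2022) and Nguyen and Pham (2023) prove that limits of training are globally optimal, under convergence assumptions. Our infinitely wide network is of the type studied by Fang et al. Chaintron et al. (2026) describe the limit of residual networks with two matrices per block. Barboni et al. (2022) and Chen et al. (2022) obtain convergence rates on finite datasets.

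The closest result that we know is by Chizat et al. (2026), who prove local convergence of the population loss, at polynomial rates, for ReLU networks with one hidden layer. To our knowledge, Theorem 4.2 is the first result of this kind at arbitrary depth. It is consistent with the prediction of Bordelon et al. (2025) that feature learning preserves the kernel scaling exponent for smooth targets.

In inverse problems, GD is known as Landweber iteration. Classical analyses assume a tangential cone condition (Hanke et al., 1995), an invariance condition on the Jacobian (Deuflhard et al., 1998), or Hölder stability in the parameter norm (de Hoop et al., 2012). We use instead the tame estimates of Nash–Moser theory, as presented by Hamilton (1982).

Several ingredients come from elsewhere:

- Deducing regularity from symmetry is an idea of Ebin and Marsden (1970).
- Lemma B.1 is a ridgelet computation in the style of Candès (1999).
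- Glasgow et al. (2025) use the decay of the loss to control finite-width errors over long times in shallow networks.
- Braun et al. (2024) combine nearly immobile large inner weights with convexity in the output layer, as we do in Theorem 4.4.

## 6 Limitations and Future Directions

The fast rates need $\gamma$ below a threshold that depends on the target, and the constants depend on the input dimension. Theorem 4.4 has no such threshold, but it concerns gradient flow, needs very heavy tails, and does not show that feature learning helps.

Gaussian input weights with the tanh activation give a kernel that is smoothing to infinite order, which Definition 3.2 excludes. Gaussian residual matrices are covered at every depth by Theorem 4.4, but by Theorem 4.3 only up to the term $\sigma^2/J$. Fully connected networks without skip connections, other losses and domains with boundary remain open. We also do not know whether the condition $\kappa'<2\kappa$ is sharp.

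## Appendix A. Tame Composite Optimization

Write $r_t=F(\theta_t)-y$, $K_t=K(\theta_t)$, $\eta_t=\theta_{t+1}-\theta_t$ and $\lambda_t=(1+t)^{1/\kappa}$. Then
$$r_{t+1}=(I-\alpha K_t)r_t+q_t,\qquad q_t=F(\theta_{t+1})-F(\theta_t)-\partial F(\theta_t)\eta_t.\tag{8}$$
Condition (6) persists when $n$ increases, and it implies $(n-4)\kappa\ge3b$. Put $M_n=2((4n+4)/\alpha)^n$.

Call the trajectory *$(n,\delta)$-controlled up to $T$* if $\sum_{t<T}\|r_t\|_b\le1$ and, for all $t\le T$,
$$\theta_t\in U,\qquad\|r_t\|\le M_n\delta_t,\qquad\text{where }\delta_t=\delta(1+t)^{-n}.$$
In the next two lemmas, constants may depend on $n$, $\bar a$, $\alpha$ and an upper bound for $\delta$. They do not depend on $t$ or $T$.

**Lemma A.1 (Regularity).** *Let $n$ satisfy (6), let $\bar a\ge(n+3)b$ be an integer, and let $\|y\|_{\bar a+\kappa}\le\delta$. Suppose the trajectory is $(n,\delta)$-controlled up to $T$. Then for $t\le T$ and integers $b\le a\le\bar a$,*
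$$\|r_t\|_a+|\eta_t|_a\lesssim\delta_t\lambda_t^a,\qquad|\theta_t|_a\lesssim\delta\max(1,\lambda_t^{a-2b}).$$

*Proof.* Let $Y_t=1+|\theta_t|_{\bar a}/\delta$ and $p=\kappa/(\bar a+\kappa)$, so that $np<1$. By (1), $\|r_t\|_{\bar a+\kappa}\lesssim\delta Y_t$. Interpolation gives $\|r_t\|_{\bar a}\lesssim\delta(1+t)^{-np}Y_t^{1-p}$. Hence, by (2),
$$Y_{t+1}\le Y_t\big(1+C\|r_t\|_b+C(1+t)^{-np}Y_t^{-p}\big).$$
Since $(1+z)^p\le1+z$ for $z\ge0$, we get
$$Y_{t+1}^p\le(1+C\|r_t\|_b)Y_t^p+C(1+t)^{-np}.$$
Therefore $Y_t^p\lesssim(1+t)^{1-np}$, and so $\|r_t\|_{\bar a+\kappa}\lesssim\delta_t\lambda_t^{\bar a+\kappa}$. Interpolating with $\|r_t\|\lesssim\delta_t$ proves the bound on $r_t$.

Next, (2) gives $|\theta_{t+1}|_a\le(1+C\|r_t\|_b)|\theta_t|_a+C\delta_t\lambda_t^a$. Thus
$$|\theta_t|_a\lesssim\delta\sum_{i<t}(1+i)^{-2}\lambda_i^{a-(n-2)\kappa}\lesssim\delta\max(1,\lambda_t^{a-2b}).$$
Inserting both bounds into (2) proves the bound on $\eta_t$. ∎

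**Lemma A.2 (Quadratic errors).** *Under the hypotheses of Lemma A.1:*

1. *If $t\le T$ and $\theta_{t+1}\in U$, then $\|q_t\|\lesssim\delta^2(1+t)^{-n-4}$.*
2. *If $t<T$, $n'\in\{n,n+1\}$ and $\bar a\ge(n'+3)b$, then*
$$\|K_{t+1}^{-n'}r_{t+1}\|\le\|K_t^{-n'}r_t\|+C\delta^2(1+t)^{-2}.$$

*Proof.* Fix $t$ and write $\lambda=\lambda_t$, which is comparable to $\lambda_{t+1}$. For an integer $a'$, say that $u$ has *size $S$ up to order $a'$* if $\|u\|_a\lesssim S\lambda^a$ for all $a\in[b,a']$. By interpolation, it suffices to check integer $a$. Lemma A.1 gives $|\theta_t|_{a+b}\lesssim\lambda^{a-b}$ for $b\le a\le\bar a-b$.

By (3), $q_t$ has size $\delta_t^2\lambda^{2b}$ up to order $\bar a-b$. Hence $\|q_t\|\lesssim\delta_t^2\lambda^{3b}$, and the first claim follows from $3b\le(n-4)\kappa$.

Now let $t<T$, and let $u$ have size $S$ up to order $a'\in[2b,\bar a]$. Then, up to order $a'-b$:

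- $K_t^{-1}u$ and $K_{t+1}^{-1}u$ have size $S\lambda^{\kappa'}$, by (5);
- $(K_t-K_{t+1})u$ has size $S\delta_t\lambda^{2b}$, by (4).

From (8) and the resolvent identity,
$$K_{t+1}^{-n'}r_{t+1}=(I-\alpha K_t)K_t^{-n'}r_t+K_t^{-n'}q_t+\sum_{j=1}^{n'}K_{t+1}^{-j}(K_t-K_{t+1})K_t^{-(n'+1-j)}r_{t+1}.$$
The first term has norm at most $\|K_t^{-n'}r_t\|$. Each other term loses at most $(n'+2)b$ orders, so it has size $\delta_t^2\lambda^{2b+(n'+1)\kappa'}$ up to order $b$. By (6), its norm is at most
$$C\delta_t^2\lambda^{3b+(n+2)\kappa'}\le C\delta^2(1+t)^{-2}.\qquad∎$$

**Lemma A.3 (Decay).** *If $\|K_t^{-n}r_t\|\le\delta$, $\|r_t\|\le M_n\delta_t$ and $\|q_t\|\le M_n\delta_{t+1}/(2+t)$, then $\|r_{t+1}\|\le M_n\delta_{t+1}$.*

*Proof.* If $\|r_t\|\le M_n\delta_{t+1}/2$, this follows from (8). Otherwise, Hölder's inequality for the spectral measure of $K_t$ at the vector $K_t^{-n}r_t$ gives
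$$\alpha\langle r_t,K_tr_t\rangle\ge\alpha\big(\|r_t\|/\delta\big)^{1/n}\|r_t\|^2\ge\frac{4n+4}{2+t}\|r_t\|^2.$$
We also have $\|(I-\alpha K_t)r_t\|^2\le\|r_t\|^2-\alpha\langle r_t,K_tr_t\rangle$ and $\delta_t\le e^{2n/(2+t)}\delta_{t+1}$. Hence
$$\|(I-\alpha K_t)r_t\|\le e^{-2/(2+t)}M_n\delta_{t+1}\le\Big(1-\frac1{2+t}\Big)M_n\delta_{t+1}.$$
Adding $\|q_t\|$ proves the claim. ∎

*Proof of Theorem 3.3.* We may assume $y\ne0$. Take $\bar a=(n+3)b$ and $\delta=C_0\|y\|_{(n+4)b}$. By (1), $r_0=-y$. By (5), we can choose $C_0$ so that $\|r_0\|\le M_n\delta$, $\|y\|_{\bar a+\kappa}\le\delta$ and $\|K_0^{-n}r_0\|\le\delta/2$.

For small $\delta$, we show by induction that the trajectory is $(n,\delta)$-controlled up to every $T$. Suppose it is controlled up to $T$.

- Lemma A.1 gives $\sum_{t\le T}\|r_t\|_b+|\theta_{T+1}|_b\lesssim\delta$. So the sum is at most $1$, and $\theta_{T+1}\in U$.
- Lemma A.2 gives $\|K_T^{-n}r_T\|\le\delta/2+C\delta^2\le\delta$ and $\|q_T\|\le M_n\delta_{T+1}/(2+T)$.
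- Lemma A.3 then gives $\|r_{T+1}\|\le M_n\delta_{T+1}$.

This closes the induction and proves the two explicit bounds.

To improve the rate, suppose that the trajectory is $(n,\delta)$-controlled for all time, where $n$ satisfies (6) and $\delta$ need not be small. Take $\bar a=(n+4)b$, and enlarge $\delta$ so that $\|y\|_{\bar a+\kappa}\le\delta$. By Lemma A.2,
$$\sup_t\|K_t^{-n-1}r_t\|<\infty,\qquad\|q_t\|\lesssim(1+t)^{-n-4}.$$
Lemma A.3 now shows that the trajectory is $(n+1,\delta')$-controlled for a large enough $\delta'$. Thus it is controlled with every exponent.

By Lemma A.1, all norms of $r_t$ and $\eta_t$ decay faster than any power of $t$. So $\theta_t$ converges at the stated rate, and its limit lies in $U$ if $\epsilon$ is small. Finally, (3) and the bound on $\|K\|$ give $F(\theta_t)\to F(\theta_*)$ in $H$. ∎

*Proof of Corollary 3.4.* Set $|\theta|_a=\|\theta\|_{a+2s-\ell}$, $\kappa=2s-2\ell$ and $\kappa'=b=2s+2\ell$, and take $\rho$ small. Then $\kappa'<2\kappa$, and
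$$\partial F(\theta)^*=\Lambda^{-2s}D_\theta^\top,\qquad K(\theta)=D_\theta\Lambda^{-2s}D_\theta^\top .$$
We use Moser's estimates. They state that $\|uv\|_a\lesssim\|u\|_a\|v\|_\infty+\|u\|_\infty\|v\|_a$, and that $\|\Phi(\cdot,v)\|_a\lesssim\|v\|_a$ when $\Phi$ is smooth, $\Phi(\cdot,0)=0$ and $\|v\|_\infty$ is bounded. They give
$$\|F(\theta)\|_a\lesssim\|\theta\|_{a+\ell},\qquad\|D_\theta^\top u\|_a\lesssim\|u\|_{a+\ell}+\|\theta\|_{a+\ell}\|u\|_\ell,$$
which imply (1) and (2). Applied to the derivatives of $D_\theta$ and $D_\theta^\top$ in $\theta$, they give (3) and (4). Applying the hypothesis twice to $K(\theta)^{-1}=(D_\theta^\top)^{-1}\Lambda^{2s}D_\theta^{-1}$ gives (5). ∎

## Appendix B. Residual Network

In this appendix, pairings and transposes $\top$ of functions on $X$ refer to $dx$. Let $\Psi_i=\phi^{(i)}/i!$. Since $\phi$ is holomorphic for $|\operatorname{Im}z|<\pi/2$, Cauchy's formula on unit circles gives, uniformly in $i\ge0$ and real $z$,
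$$|\Psi_i(z)|\le C,\qquad|\Psi_i^{(j)}(z)|\le C_je^{-|z|}\quad(j\ge1).$$

### B.1 Averages of Neurons

**Lemma B.1.** *Let $a>k/2$ and $u\in C^\infty(X)$. Uniformly in $i$,*
$$\int_{\mathbb R^{k+1}}\Big|\int_X\Psi_i(w\cdot\tilde x)u(x)\,dx\Big|^2\langle w\rangle^{-2a-1}dw\lesssim\|u\|_{-a}^2 .$$
*For $i=0$ the reverse inequality holds as well.*

*Proof.* Regard $u\,dx$ as a measure on $\mathbb R^k$. The trace map $H^{a+1/2}(\mathbb R^k)\to H^a(X)$ is bounded and onto. By duality,
$$\|u\|_{-a}^2\asymp\int|\hat u(\xi)|^2\langle\xi\rangle^{-2a-1}d\xi .$$
Write $w=(v,h)\in\mathbb R^k\times\mathbb R$.

*Upper bound.* Take $\chi\in C_c^\infty(\mathbb R^k)$ equal to $1$ on the unit ball, and split $u=u_1+u_2$ with $\hat u_1=\chi\hat u$. Pairing $u$ with translates of $\check\chi$ gives $\|u_1\|_{L^1}\lesssim\|u\|_{-a}$. The weight is integrable and $\Psi_i$ is bounded, so this handles $u_1$.

The finite measure $u_2$ has mass zero. Hence the function $h\mapsto\int\Psi_i(v\cdot x+h)\,du_2(x)$ vanishes at infinity, and its Fourier transform is $\widehat{\Psi_i'}(\tau)\hat u_2(-\tau v)/(\mathrm i\tau)$. Bound the weight by $|v|^{-2a-1}$, apply Plancherel in $h$, and substitute $\xi=-\tau v$. The contribution of $u_2$ is at most
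$$C\int|\widehat{\Psi_i'}(\tau)|^2|\tau|^{2a-k-1}d\tau\int_{|\xi|\ge1}|\hat u(\xi)|^2|\xi|^{-2a-1}d\xi\lesssim\|u\|_{-a}^2 .$$

*Lower bound.* Let $\psi(z)=\phi(z+1)-\phi(z)$ and $Q(v,h)=\int_X\psi(v\cdot x+h)u(x)\,dx$. Apply Plancherel in $h$, and keep only a compact interval of frequencies on which $\tau\hat\psi(\tau)\ne0$. This gives
$$\iint|Q|^2\langle v\rangle^{-2a-1}dh\,dv\gtrsim\|u\|_{-a}^2 .$$
All derivatives of $\psi$ decay exponentially, so $|Q(v,h)|\lesssim\|u\|_{-a}\langle v\rangle^{\lceil a\rceil}e^{|v|-|h|}$. The region $|h|>2|v|+R$ therefore contributes $O(e^{-2R})\|u\|_{-a}^2$, which is absorbed when $R$ is a large constant.

On the remaining region, $\langle v\rangle\asymp\langle w\rangle$. Since $Q$ is a difference of two translates in $h$ of the integral with $\Psi_0$, the claim follows. ∎

For $a\ge s$, let $\mathcal E_a$ be the Hilbert space of functions $f:\Omega\to H^a$ with $\mathbb E\big[\langle w\rangle^{2(a-s)}\|f\|_a^2\big]<\infty$. Let $\mathcal V=L^\infty(\Omega;H^\kappa)$. Because $\mathbb E\langle w\rangle^{\nu/2}<\infty$, we have $\mathcal V\subset\mathcal E_\kappa$ continuously. Holomorphy below refers to the complexified spaces.

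**Lemma B.2.** *For $l\in\{0,1\}$ and $a\in\{s,\kappa\}$, the formula*
$$S_l(v)f(x)=\mathbb E\big[\phi^{(l)}(w\cdot\tilde x+v(x,\omega))f(x,\omega)\big]$$
*defines a bounded holomorphic map from a ball around $0$ in $\mathcal V$ to $\mathcal L(\mathcal E_a,H^a)$.*

*Proof.* Put $T_if(x)=\mathbb E[\Psi_i(w\cdot\tilde x)f(x,\omega)]$. The Student density is comparable to $\langle w\rangle^{-2s-1}$. For $f$ independent of $x$, Lemma B.1 and duality therefore give $\|T_if\|_a\lesssim\|f\|_{\mathcal E_a}$.

For general $f$, expand $f(\cdot,\omega)$ in an orthonormal basis of $H^a$. This shows that
$$(x,x')\mapsto\mathbb E[\Psi_i(w\cdot\tilde x)f(x',\omega)]$$
has norm $\lesssim\|f\|_{\mathcal E_a}$ in the Hilbert tensor product $H^a\otimes H^a$.

Restriction to the diagonal is bounded from this product to $H^a$. In charts, this follows from Cauchy–Schwarz and
$$\int_{\mathbb R^{k-1}}\langle\xi-\zeta\rangle^{-2a}\langle\zeta\rangle^{-2a}d\zeta\lesssim\langle\xi\rangle^{-2a},$$
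which holds because $2a>k-1$. Thus the operators $T_i:\mathcal E_a\to H^a$ are uniformly bounded.

As $H^a$ is a Banach algebra, the series
$$S_l(v)f=\sum_{i\ge0}\frac{(i+l)!}{i!}T_{i+l}(v^if)$$
converges in operator norm on a ball of $\mathcal V$. ∎

### B.2 The Network Mapping and Its Kernel

Let $G_0$ be the space of parameters whose blocks are bounded and continuous. Let $|\theta|_0$ be the largest supremum norm of a block. Put $K^\circ(\theta)=\partial F(\theta)\partial F(\theta)^\top$.

**Lemma B.3.** *On a ball around $0$ in $G_0$, the following are bounded holomorphic functions of $\theta$:*
$$F\in H^\kappa,\quad\partial F\in\mathcal L(G,H^s),\quad\partial F^\top\in\mathcal L(L^2,G_0),\quad K^\circ\in\mathcal L(H^{-s},H^s),\quad(K^\circ)^{-1}\in\mathcal L(H^s,H^{-s}).$$
*The radius and the bounds do not depend on $J$.*

*Proof.* Let $v_j=z_j-w\cdot\tilde x$. Then $v_0=A\cdot\tilde x$ and
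$$v_j(\omega)=v_{j-1}(\omega)+\tfrac1JS_0(v_{j-1})B_j(\omega,\cdot),\qquad F=S_0(v_J)(c_0+c).$$
Each step adds at most $C|\theta|_0/J$ to the norm in $\mathcal V$. For small $|\theta|_0$, all $v_j$ therefore stay in the ball of Lemma B.2. This proves the claim for $F$.

The derivative in the direction $\dot\theta$ satisfies $\dot v_0=\dot A\cdot\tilde x$ and
$$\dot v_j(\omega)=\dot v_{j-1}(\omega)+\tfrac1JS_0(v_{j-1})\dot B_j(\omega,\cdot)+\tfrac1JS_1(v_{j-1})\big(B_j(\omega,\cdot)\dot v_{j-1}\big).$$
Lemma B.2 gives
$$\|\dot v_j\|_{\mathcal E_s}\le(1+C/J)\|\dot v_{j-1}\|_{\mathcal E_s}+C\|\dot B_j\|_{L^2}/J,$$
so $\|\dot v_j\|_{\mathcal E_s}\lesssim\|\dot\theta\|$. Since $\partial F(\theta)\dot\theta=S_0(v_J)\dot c+S_1(v_J)((c_0+c)\dot v_J)$, the claims for $\partial F$ and $K^\circ$ follow.

On a small ball, $|v_j|\le1$ pointwise. The forward and backward recursions then make $v_j$ and $p_j$ bounded holomorphic maps into the bounded continuous functions on $X\times\Omega$. The claim for $\partial F^\top u=\int u(x)g(x)\,dx$ follows from (7).

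Finally, the last block of (7) and the lower bound in Lemma B.1 give $\langle u,K^\circ(0)u\rangle\gtrsim\|u\|_{-s}^2$. By Lax–Milgram, $K^\circ(0)$ is invertible. Cauchy's estimate and a Neumann series give the last claim on a smaller ball. ∎

### B.3 Tameness from Symmetry

Suppose that $SO(k)$ acts by linear isometries on a Banach space. Call a vector $e$ smooth if its orbit map $O\mapsto Oe$ is smooth, and write $|e|_j$ for the $C^j$ norm of that map.

**Lemma B.4.** *Let $\Phi$ be an equivariant map on a ball around $0$, with bounded derivatives of every order. Let $P$ be a bounded equivariant bilinear map. Both preserve smooth vectors, and*
$$|\Phi(e)|_j\lesssim|\Phi(0)|_0+|e|_j,\qquad|P(e,e')|_j\lesssim|e|_j|e'|_0+|e|_0|e'|_j .$$

*Proof.* The orbit maps are $O\mapsto\Phi(Oe)$ and $O\mapsto P(Oe,Oe')$. Apply the chain and product rules. Bound the resulting products by the interpolation inequality $|e|_i\lesssim|e|_0^{1-i/j}|e|_j^{i/j}$. This inequality follows from its scalar version on the compact manifold $SO(k)$, by testing with linear functionals. ∎

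*Proof of Proposition 4.1.* Let $SO(k)$ act on $\mathbb R^{k+1}$ and $\Omega$ through the first $k$ coordinates. Define
$$O\theta=\big(OA(O^{-1}\omega),\ B_j(O^{-1}\omega,O^{-1}\omega'),\ c(O^{-1}\omega)\big).$$
Let $G_a$ consist of the elements of $G_0$ with $C^a$ orbit maps. The group acts on functions by composition and on operators by conjugation.

The Laplacian of $X$ is the sum of the squares of the rotation generators, and it commutes with them. The $C^j$ orbit norm in $H^a$ is therefore equivalent to $\|\cdot\|_{a+j}$.

The law of $\omega$ is rotation invariant, so the maps of Lemma B.3 and their derivatives are equivariant. By Cauchy's estimates, all these derivatives are bounded on a ball of some radius $\rho\le1$. If $\varrho$ is the density of $\mu$, then
$$\partial F^*u=\partial F^\top(\varrho u),\qquad Ku=K^\circ(\varrho u),\qquad K^{-1}u=\varrho^{-1}(K^\circ)^{-1}u .$$
Multiplication by $\varrho^{\pm1}$ is bounded on every Sobolev space.

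Since $c_0$ is a symmetric sign, $F(0)=0$. Lemma B.4, applied to $F$ and to $\partial F^\top$, gives (1) and (2). Applied to $\partial^2F(\theta+\tau\eta)[\eta,\eta]$ and $\partial K^\circ(\theta+\tau\eta)[\eta]u$ inside Taylor's formula, it gives (3) and (4).

For the inverse, the same lemma gives, for integers $j\ge0$,
$$\|(K^\circ)^{-1}u\|_{j-s}\lesssim\|u\|_{j+s}+|\theta|_j\|u\|_s\asymp\|(\Lambda^j+|\theta|_j)u\|_s .$$
Both sides are weighted $\ell^2$ norms in a basis of spherical harmonics. Take $j=\lceil a+s\rceil$, and interpolate this estimate with the case $j=0$ at $\vartheta=(a+s)/j$. We obtain
$$\|(K^\circ)^{-1}u\|_a\lesssim\|(\Lambda^j+|\theta|_j)^\vartheta u\|_s\lesssim\|u\|_{a+2s}+|\theta|_{a+b}\|u\|_s .$$
This proves (5). Both $K$ and $K^{-1}$ preserve smoothness, so $K$ is a bijection of $C^\infty(X)$.

For real $\theta$ with $|\theta|_0\le1$, the backward recursion gives $|p_j|\le2e$. By (7), $\|K\|\le\sup_x\|g(x)\|^2\le12e^2+1<100$. ∎

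*Proof of Theorem 4.2.* The first two claims are Theorem 3.3 with $y=\gamma f^*$.

For the third, note that $|\theta_t|_0=O(\gamma)$ and $\sum_t\|r_t\|=O(\gamma)$. Hence $\theta_*=-\alpha\sum_t\partial F(\theta_t)^*r_t$ lies within $O(\gamma^2)$ of the range of $\partial F(0)^\top$. The bounded operator
$$\Pi=\partial F(0)^\top K^\circ(0)^{-1}\partial F(0)$$
is the identity on this range. Also, $\partial F(0)\theta_*=\gamma f^*+O(\gamma^2)$ in $H^s$. Thus
$$\theta_*=\Pi\theta_*+O(\gamma^2)=\gamma\,\partial F(0)^\top u+O(\gamma^2),\qquad u=K^\circ(0)^{-1}f^* .$$

The vector $\theta^{\rm lin}=\partial F(0)^\top u$ is the least-norm solution, and its blocks do not depend on $J$. They are continuous, and they are nonzero for the following reasons.

- The last block $\dot c(w)=\int u\,\phi(w\cdot\tilde x)\,dx$ is nonzero by Lemma B.1.
- The first block $\dot A=c_0\nabla\dot c$ is nonzero because $\dot c(0)=0$.
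- Each block $\dot B_j(\omega,\omega')$ equals $c_0\dot c(w')$ at $w=0$.

The displacement of $z_j$ is $\gamma\dot v_j+O(\gamma^2)$, where $\dot v_j$ is the derivative at $0$ in the direction $\theta^{\rm lin}$. Pairing $\dot v_j$ with the bounded function $c_0u(x)\phi'(w\cdot\tilde x)$ gives
$$\mathbb E|\dot A|^2+\frac1J\sum_{i\le j}\mathbb E\dot B_i^2\ge\mathbb E|\dot A|^2>0 .$$
So $\|\dot v_j\|_{L^2}$ is bounded below, uniformly in $j$ and $J$. ∎

## Appendix C. Finite Networks

*Proof of Theorem 4.3.* We may assume that $\varepsilon$ is small, since otherwise the probability bound is vacuous for large $C$. Write $\|v\|_m=|v|/\sqrt m$ and $\overline W=\frac1J\sum_j\|W_j\|$. As $\mathbb E\|W_j\|\le2$, Gaussian concentration gives $\mathbb P(\overline W>3)\le e^{-mJ/2}$.

Let $\theta_t$ and $r_t$ be the iterates and residuals of the infinitely wide network. Fix $t$. A bar on a parameter or signal of this network denotes its values at the $m$ sampled labels. Put $M_j=W_j+\bar B_j/m$.

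**Step 1: defects.** The sampled signals solve the finite recursions up to the errors
$$\xi_j=M_j\phi(\bar z_{j-1})-J(\bar z_j-\bar z_{j-1}),\qquad\xi_j'=\phi'(\bar z_{j-1})\odot M_j^\top\bar p_j-J(\bar p_{j-1}-\bar p_j),$$
and $\xi''=\frac1m(c_0+\bar c)\cdot\phi(\bar z_J)-F(\theta_t)(x)$.

Let $\Gamma=C_1\sqrt{\log(1/\varepsilon)}$. Let $\chi_j$ keep the coordinates of $W_j^\top\bar p_j$ that exceed $\Gamma$ in absolute value, and set the others to zero. Define
$$\zeta_t(x)=\max_j\Big\|\frac1J\sum_{i\le j}\xi_i\Big\|_m+\max_j\Big\|\frac1J\sum_{i\ge j}\xi_i'\Big\|_m+|\xi''|+\frac1J\sum_j\|\chi_j\|_m .$$
Then $\mathbb E\zeta_t(x)^2\lesssim\varepsilon^2$, uniformly in $t$ and $x$, by the following three bounds.

- The parts without $W_j$ are sampling errors of bounded functions. Conditioning on the label of the coordinate, and separating the diagonal term, gives second moment $O(1/m)$.
- Given the labels, the parts with $W_j$ are centered and independent across layers. Doob's inequality gives $O(\sigma^2/J)$.
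- Given the labels, the coordinates of $W_j^\top\bar p_j$ are centered Gaussians with bounded variance. So $\mathbb E\|\chi_j\|_m^2\lesssim\varepsilon^2$ if $C_1$ is large.

**Step 2: comparison at one parameter.** Assume $\overline W\le3$. Let hats denote the finite network at the parameter $\bar\theta_t+D$, where $\|D\|\le1/\Gamma$. Then
$$\frac1J\sum_j\|\hat M_j\|\le5,\qquad\frac1J\sum_j\|\hat M_j-M_j\|\le\|D\| .$$
The discrete Gronwall inequality gives $\|\hat g(x)\|\lesssim1$ and $\max_j\|\hat z_j-\bar z_j\|_m\lesssim\|D\|+\zeta_t(x)$.

The backward recursion contains one further term, which satisfies
$$\big\|(\phi'(\hat z_{j-1})-\phi'(\bar z_{j-1}))\odot M_j^\top\bar p_j\big\|_m\lesssim\Gamma\|\hat z_{j-1}-\bar z_{j-1}\|_m+\|\chi_j\|_m .$$
A second application of Gronwall's inequality, together with (7), yields
$$\|\hat g(x)-\bar g(x)\|\lesssim\Gamma\big(\|D\|+\zeta_t(x)\big).\tag{9}$$
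Integrating the gradient along the segment from $\bar\theta_t$ to $\bar\theta_t+D$ gives
$$F_m(\bar\theta_t+D)(x)-\gamma f^*(x)=r_t(x)+\langle\bar g(x),D\rangle+O\big(\zeta_t(x)+\Gamma\|D\|^2\big).\tag{10}$$

**Step 3: comparison over time.** Let $\hat\mu$ be the empirical measure and $D_t=\hat\theta_t-\bar\theta_t$. Put
$$Z_t=\int\zeta_t\,d\hat\mu+\Big\|\int r_t\bar g\,d(\hat\mu-\mu)\Big\| .$$
Then $\mathbb EZ_t\lesssim\varepsilon$. Subtract the two GD updates, and use (9) and (10). While $\|D_t\|\le1/\Gamma$,
$$D_{t+1}=\Big(I-\alpha\int\bar g\otimes\bar g\,d\hat\mu\Big)D_t+O\big(\Gamma(\|r_t\|_\infty+\|D_t\|)\|D_t\|+\Gamma Z_t\big).$$
The operator in parentheses has norm at most $1$, because $\alpha\|\bar g(x)\|^2\le1$. Theorem 4.2 gives $\sum_t\|r_t\|_\infty\lesssim1$.

By Markov's inequality, with probability at least $1-C\varepsilon^\iota$ we have
$$\overline W\le3,\qquad\sum_{t<T}Z_t\le\varepsilon^{1-2\iota},\qquad\|\zeta_T\|_{L^2(\mu)}\le\varepsilon^{1-\iota}.$$
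On this event, suppose that $t\le T$ and $\|D_i\|\le1/(\Gamma T)$ for all $i<t$. The recursion gives
$$\|D_t\|\le C\Gamma e^{C\Gamma}\varepsilon^{1-2\iota}\le\varepsilon^{1-3\iota}\le\frac1{\Gamma T}.$$
By induction, this holds for all $t\le T$. Finally, Theorem 4.2 gives $\|r_T\|\lesssim T^{-1/\iota}\le\varepsilon$, and (10) completes the proof. ∎

## Appendix D. Global Convergence

*Proof of Theorem 4.4.* Let $y=\gamma f^*$. The loss is nonincreasing, so we may assume $1\le T\le m$. Since $|F_m(0)|\le1$, the energy identity gives $\|\theta_t\|^2\lesssim t$. In particular, the flow exists for all time.

Let $v_i(x)=z_{J,i}(x)-w_i\cdot\tilde x$. As $|\phi|\le1$, for $t\le T$ and every $x$ we have
$$\|v(x)\|_m^2\lesssim T+\overline W^2.\tag{11}$$

Let $e$ be uniform on the unit sphere of $\mathbb R^{k+1}$. The transform $q\mapsto\mathbb E_e[q(e)\operatorname{sign}\langle e,\cdot\rangle]$ is a bijection of the smooth odd functions on this sphere. Indeed, its multipliers on odd spherical harmonics are nonzero and decay like a power of the degree (Rubin, 1999).

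The set $\{\tilde x/\sqrt2:x\in X\}$ is disjoint from its antipodal image, so $y$ extends from it to a smooth odd function. Hence there is a bounded $q$ with
$$y(x)=\mathbb E_e[q(e)\operatorname{sign}(e\cdot\tilde x)] .$$

Set
$$R=T^{5/(4+\nu)},\qquad\eta=T^{-\beta/2},\qquad p=\mathbb P(|w|\ge R)\asymp T^{\beta-1}.$$
The directions $e_i=w_i/|w_i|$ are uniform and independent of the norms $|w_i|$. Define fixed output weights
$$c_i^*=q(e_i)\mathbf 1\{|w_i|\ge R\}/p,$$
so that $\mathbb E\|c^*\|_m^2\lesssim1/p$. Let $F_t^*=\frac1mc^*\cdot\phi(z_J)$, with the hidden states taken at time $t$.

If $|w_i|\ge R$, $|e_i\cdot\tilde x|>2\eta$ and $|v_i|\le\eta R$, then $|\phi(z_{J,i})-\operatorname{sign}(e_i\cdot\tilde x)|\le2e^{-2\eta R}$. Count the neurons with $|v_i|>\eta R$ using (11). For all $t\le T$, this gives
$$|F_t^*(x)-y(x)|\lesssim\Big|\frac1m\sum_ic_i^*\operatorname{sign}(e_i\cdot\tilde x)-y(x)\Big|+\frac{\#\{i:|w_i|\ge R,\ |e_i\cdot\tilde x|\le2\eta\}}{mp}+\frac{T+\overline W^2}{p\eta^2R^2}+\frac{e^{-2\eta R}}p .$$
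The first two terms have second moments $O(\eta^2+1/(mp))$, which is $O(T^{-\beta})$ because $T\le m$. The last two also have second moments $O(T^{-\beta})$. Here we use $T/(p\eta^2R^2)\asymp\eta$, the bound $\mathbb E\overline W^4\lesssim1$, and the fact that $\eta R$ is a positive power of $T$.

The network is linear in its output weights. With $F_t=F_m(\theta_t)$, it follows that
$$\frac d{dt}\|c_0+c_t-c^*\|_m^2=-2\langle F_t-y,F_t-F_t^*\rangle_{L^2(\mu)}\le-\|F_t-y\|^2+\|F_t^*-y\|^2 .$$
Integrate over $[0,T]$, and use that the loss is nonincreasing. We obtain
$$\mathbb E\|F_T-y\|^2\le\frac{\mathbb E\|c_0-c^*\|_m^2}T+CT^{-\beta}\lesssim T^{-\beta}.$$
Dividing by $\gamma^2$ proves the theorem. ∎
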